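\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\be}{\bar{\epsilon}}

\title{Bounding the variance of implicit gradient transport\\ by comparing two averages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Implicit gradient transport (IGT) converges with a constant stepsize on strongly convex quadratics with additive noise: its bias decays geometrically and its variance is $O(1/t)$. The original proof, by Arnold, Manzagol, Babanezhad, Mitliagkas and Le Roux, follows the influence of each noise term through two regimes of time. We replace that analysis with one observation: among $t$ numbers, the mean of the $s$ smallest is at most the mean of all. The resulting proof takes a few lines and has no case distinction. It also covers every $t\ge1$ and removes a squared logarithm of the condition number from the bound. The same argument shows that the heavy ball version of IGT has variance $O(1/t)$ under the accelerated tuning.
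\end{abstract}

\section{Introduction}

Consider the task of finding
\begin{align*}
\theta^\ast=\arg\min_{\theta\in\R^d}\ \E_{x\sim p}[f(\theta,x)]
\end{align*}
from a stream of samples $x_0,x_1,\dots$, each of which is used for a single evaluation of the gradient $g(\theta,x)=\nabla_\theta f(\theta,x)$. Write $g(\theta)=\E_{x\sim p}[g(\theta,x)]$. With a constant stepsize, stochastic gradient descent generally keeps fluctuating around $\theta^\ast$. The classical remedies are to shrink the stepsize~\cite{robbins} or to average the iterates~\cite{pj}.

Arnold et al.~\cite{arnold} proposed to average gradients taken at extrapolated points. With the convention $\theta_{-1}=\theta_0$, their estimator is
\begin{align}
\label{eq:estimator}
v_t=\frac{1}{t+1}\sum_{i=0}^{t}g(z_i,x_i),\qquad z_i=\theta_i+i(\theta_i-\theta_{i-1}),
\end{align}
which is maintained online as $v_t=\frac{t}{t+1}v_{t-1}+\frac1{t+1}g(z_t,x_t)$. Their algorithm, \emph{implicit gradient transport}, is
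\begin{align}
\label{eq:igt}
\theta_{t+1}=\theta_t-\alpha v_t . \tag{IGT}
\end{align}
Their main result~\cite[Prop.~3.1]{arnold} concerns a quadratic objective whose Hessian is positive definite, with largest eigenvalue $L$ and condition number $\kappa$. If the gradient noise is additive and i.i.d.\ with covariance at most $BI$, and $\alpha=1/L$, then for every $t>2\kappa$
\begin{align}
\label{eq:original}
\E\|\theta_t-\theta^\ast\|^2\le\Big(1-\frac1\kappa\Big)^{2t}\|\theta_0-\theta^\ast\|^2+\frac{d\alpha^2B\nu^2}{t},
\qquad \nu=(2+2\log\kappa)\kappa .
\end{align}

We give a short, self-contained proof of~\eqref{eq:original}, valid for all $t\ge1$ and with $\nu^2$ lowered to $2\kappa^2$. It has three steps: a) the sum in~\eqref{eq:estimator} telescopes, so IGT is gradient descent perturbed by the running mean of the noise; b) the covariance of two running means is bounded by a constant over the later of their two times; c) the variance of $\theta_t$ is therefore controlled by partial averages of a monotone sequence, each of which is at most the full average. The conclusion of a) is due to~\cite{arnold} and b) is a textbook computation. The simplification comes from using c) in place of their main lemma.

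\section{Earlier approaches to bounding the variance}

\subsection{Following each noise term}

The only earlier proof of~\eqref{eq:original} that we know is the original one~\cite[App.~D]{arnold}. Two inductions express the random part of $\theta_t$ as $-\alpha\sum_iN_{i,t}\epsilon_i$, where $\epsilon_i$ is the noise at step $i$. Most of the work then goes into bounding each coefficient $N_{i,t}$ along each eigendirection of the Hessian. A coefficient can grow before it decays, so for an eigenvalue $h$ the time axis is cut at $t=2/(\alpha h)$. An integral comparison handles the earlier times, with $i=0$ as a special case. A third induction, with a constant chosen to make it close, handles the later times. This cut is the source of the restriction $t>2\kappa$, and the early growth is the source of $\log\kappa$.

We never estimate an individual $N_{i,t}$. We group the noise by running means, whose weights are plain powers of the gradient descent matrix. The norms of these powers are monotone, and no cut is needed.

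\subsection{Recursive estimators and inexact gradients}

Cutkosky and Mehta~\cite{cm} give a brief derivation of the $O(1/t)$ error of the estimator $v_t$, which corresponds to step a). Their convergence theorems, like those of Jang and Lee~\cite{jl}, are about normalized updates on nonconvex objectives and do not contain~\eqref{eq:original}.

When all the $f(\cdot,x)$ are quadratics with one Hessian, the estimator~\eqref{eq:estimator} coincides with that of ROOT-SGD, by Li, Mou, Wainwright and Jordan~\cite{root}. Their Theorem~1 applies far beyond quadratics, and its noise term is already free of logarithms. It requires a burn-in phase and a stepsize at most $1/(4L)$, and its initial error decays as $1/t^2$, so it does not imply~\eqref{eq:original} either.

Our other ingredients are standard. Geometrically weighted sums of gradient errors appear in the study of inexact gradient methods by Schmidt, Le Roux and Bach~\cite{slb}. Separating a linear recursion into bias and variance is the usual approach on quadratics; see Flammarion and Bach~\cite{fb}. The comparison of averages in step c) is the simplest case of Chebyshev's sum inequality.

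\section{Convergence through monotone averaging}

We first identify the error of the estimator, then state what it implies for gradient descent and for the heavy ball. Norms are Euclidean for vectors and spectral for matrices, $\Var[X]=\E\|X-\E X\|^2$, and $0^0=1$. The starting point $\theta_0$ is deterministic.

\subsection{Transport as a telescoping sum}

\begin{assumption}
\label{ass}
We have $g(\theta)=H(\theta-\theta^\ast)$, where $H$ is symmetric with eigenvalues in $[L/\kappa,L]$, for some $L>0$ and $\kappa\ge1$. The noise terms $\epsilon_i=g(z_i,x_i)-g(z_i)$ satisfy
\[
\E\epsilon_i=0,\qquad \E\|\epsilon_i\|^2\le\sigma^2,\qquad \E[\epsilon_i\epsilon_j^\top]=0\quad\text{for }i\neq j .
\]
\end{assumption}

The hypotheses of~\eqref{eq:original} imply Assumption~\ref{ass} with $\sigma^2=dB$. Set
\[
\Delta_t=\theta_t-\theta^\ast,\qquad \be_t=\frac{\epsilon_0+\dots+\epsilon_{t-1}}{t}.
\]
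Since $z_i-\theta^\ast=(i+1)\Delta_i-i\Delta_{i-1}$, we have $\sum_{i=0}^{t-1}(z_i-\theta^\ast)=t\Delta_{t-1}$. Substituting in~\eqref{eq:estimator} gives
\begin{align}
\label{eq:transport}
v_{t-1}=H\Delta_{t-1}+\be_t\qquad(t\ge1).
\end{align}
This is the transport identity of~\cite{arnold}. It holds whichever rule is used to update $\theta_t$.

\subsection{Gradient descent driven by running means}

\begin{proposition}
\label{prop:main}
Under Assumption~\ref{ass}, the iterates of~\eqref{eq:igt} with $\alpha=1/L$ satisfy, for every $t\ge1$,
\[
\E\|\theta_t-\theta^\ast\|^2\le\Big(1-\frac1\kappa\Big)^{2t}\|\theta_0-\theta^\ast\|^2+\frac{2\alpha^2\sigma^2\kappa^2}{t}.
\]
\end{proposition}

Taking $\sigma^2=dB$ and noting that $2\kappa^2\le\nu^2$, we recover~\eqref{eq:original}. The proof is in Appendix~\ref{app:main} and relies on nothing above except~\eqref{eq:transport}.

\subsection{The same estimator inside the heavy ball}

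Heavyball-IGT~\cite[Algorithm~1]{arnold} feeds the estimator~\eqref{eq:estimator} to Polyak's method~\cite{polyak}:
\begin{align}
\label{eq:hb}
\theta_{t+1}=\theta_t+\mu(\theta_t-\theta_{t-1})-\alpha v_t .
\end{align}
We use the classical tuning
\begin{align}
\label{eq:tuning}
q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \mu=q^2,\qquad \alpha=\frac{(1+q)^2}{L}.
\end{align}

\begin{proposition}[Without noise]
\label{prop:hbdet}
Under Assumption~\ref{ass} with $\sigma=0$, the iterates of~\eqref{eq:hb} with tuning~\eqref{eq:tuning} satisfy
\[
\|\Delta_t\|\le\big(1+(1+q)t\big)\,q^t\,\|\Delta_0\|,
\]
with equality if $H\Delta_0=L\Delta_0$.
\end{proposition}

\begin{proposition}[With noise]
\label{prop:hbstoch}
Under Assumption~\ref{ass}, the iterates of~\eqref{eq:hb} with tuning~\eqref{eq:tuning} satisfy, for every $t\ge1$,
\[
\|\E\Delta_t\|\le\big(1+(1+q)t\big)\,q^t\,\|\Delta_0\|,\qquad
\Var[\theta_t]\le\frac{8\sigma^2\kappa^2}{L^2\,t}.
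\]
\end{proposition}

Both are proved in Appendix~\ref{app:hb}. Proposition~\ref{prop:hbdet} is the accelerated rate of~\cite[Prop.~3.2]{arnold}. That rate is written $O(q^t)$ there. The equality case, which is the familiar double root of the heavy ball, shows that this must be read up to a factor linear in $t$.

Proposition~\ref{prop:hbstoch} strengthens~\cite[Prop.~3.3]{arnold}, where an eigenvalue perturbation argument gives a linearly converging bias and a variance $O(\log t/t)$ for some sufficiently small $\mu>0$. Here the momentum is the accelerated one and the logarithm is gone. Assumption~\ref{ass} remains true when $\kappa$ is increased, so we can always arrange that $\mu>0$.

\section{Tightness of the variance bound}

When the noise covariance does not change over time, the comparison of averages loses at most a factor of two.

\begin{proposition}
\label{prop:tight}
In the setting of Proposition~\ref{prop:main}, suppose that every $\epsilon_i$ has covariance $C$. Then, for every $t\ge1$,
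\[
V_t\le\Var[\theta_t]\le2V_t,\qquad\text{where}\quad
V_t=\frac1t\tr\Big(H^{-2}\big(I-(I-\alpha H)^t\big)^2C\Big).
\]
\end{proposition}

The proof is in Appendix~\ref{app:tight}. Suppose that $\tr C=\sigma^2$ and that the noise lies along an eigenvector with eigenvalue $L/\kappa$. Then $V_t\ge(1-e^{-2})^2\alpha^2\sigma^2\kappa^2/t$ for $t>2\kappa$. In that range, the variance term of Proposition~\ref{prop:main} is thus within a factor of three of the best possible.

\section{Conclusion and open questions}

On quadratics with additive noise, the $O(1/t)$ variance of IGT follows from a telescoping sum and a comparison of two averages. All that is asked of the underlying linear method is that its response to a perturbation have a nonincreasing, summable bound. This is why one lemma serves for both gradient descent and the heavy ball. The argument does rely on additive noise. When the Hessian depends on the sample, the size of $\epsilon_i$ depends on the extrapolated point $z_i$. We do not know whether an equally short analysis exists in that case, or for the tail-averaged variant used in the experiments of~\cite{arnold}.

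\appendix

\section{Proof of Proposition~\ref{prop:main}}
\label{app:main}

\begin{lemma}[Weighted sums of running means]
\label{lem}
Let the noise satisfy Assumption~\ref{ass}. Let $P_0,\dots,P_{t-1}$ be deterministic matrices with $\|P_k\|\le a_k$, where $a_0\ge a_1\ge\dots\ge a_{t-1}$, and let $A=a_0+\dots+a_{t-1}$. Then
\[
\E\Big\|\sum_{s=1}^tP_{t-s}\be_s\Big\|^2\le\frac{2\sigma^2A^2}{t}.
\]
\end{lemma}

\begin{proof}
Distinct noise terms are uncorrelated, so for $u\le s$,
\[
\E\langle P_{t-s}\be_s,P_{t-u}\be_u\rangle
=\frac1{su}\sum_{i=0}^{u-1}\E\langle P_{t-s}\epsilon_i,P_{t-u}\epsilon_i\rangle
\le\frac{\sigma^2a_{t-s}a_{t-u}}{s}.
\]
Expanding the square therefore gives
\[
\E\Big\|\sum_{s=1}^tP_{t-s}\be_s\Big\|^2
\le2\sigma^2\sum_{s=1}^ta_{t-s}\bigg[\frac1s\sum_{u=1}^sa_{t-u}\bigg].
\]
The bracket is the mean of the $s$ smallest of the numbers $a_0,\dots,a_{t-1}$, so it is at most their overall mean $A/t$. The remaining sum equals $A$.
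\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Let $R=I-\alpha H$, so that $\|R\|\le1-1/\kappa$. By~\eqref{eq:transport}, $\Delta_t=R\Delta_{t-1}-\alpha\be_t$, and hence
\begin{align}
\label{eq:unrolled}
\Delta_t=R^t\Delta_0-\alpha\sum_{s=1}^tR^{t-s}\be_s .
\end{align}
The first term is deterministic and the second has mean zero, so their mean squares add. That of the first is at most $(1-1/\kappa)^{2t}\|\Delta_0\|^2$. That of the second is at most $2\alpha^2\sigma^2\kappa^2/t$, by Lemma~\ref{lem} with $P_k=R^k$, $a_k=(1-1/\kappa)^k$ and $A\le\kappa$.
\end{proof}

\section{Proof of Propositions~\ref{prop:hbdet} and~\ref{prop:hbstoch}}
\label{app:hb}

Let $M=(1+\mu)I-\alpha H$, and define
\[
P_{-1}=0,\qquad P_0=I,\qquad P_k=MP_{k-1}-\mu P_{k-2}\quad(k\ge1).
\]
By~\eqref{eq:transport} and~\eqref{eq:hb}, $\Delta_t=M\Delta_{t-1}-\mu\Delta_{t-2}-\alpha\be_t$ for $t\ge1$, with $\Delta_{-1}=\Delta_0$. It follows that
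\begin{align}
\label{eq:hbunrolled}
\Delta_t=(P_t-\mu P_{t-1})\Delta_0-\alpha\sum_{s=1}^tP_{t-s}\be_s ,
\end{align}
because the two sides agree at $t=0$ and $t=1$ and obey the same recursion for $t\ge2$. Note also that~\eqref{eq:tuning} gives $(1+q)^2=\kappa(1-q)^2$.

The next estimate is the classical bound on Chebyshev polynomials of the second kind. We include its proof.

\begin{lemma}[Response of the heavy ball]
\label{lem:hb}
With tuning~\eqref{eq:tuning}, $\|P_k\|\le(k+1)q^k$ for all $k\ge0$. If $Hw=Lw$, then $P_kw=(k+1)(-q)^kw$.
\end{lemma}

\begin{proof}
Let $w$ be an eigenvector of $H$ with eigenvalue $h$. Since $(1-q)^2\le\alpha h\le(1+q)^2$, the number $m=1+q^2-\alpha h$ lies in $[-2q,2q]$. So $m=\lambda+\bar\lambda$ for a complex number $\lambda$ of modulus $q$, and $\mu=\lambda\bar\lambda$. The sums $p_k=\sum_{j=0}^k\lambda^j\bar\lambda^{k-j}$ satisfy $p_{-1}=0$, $p_0=1$ and $p_k=mp_{k-1}-\mu p_{k-2}$. Thus $P_kw=p_kw$, with $|p_k|\le(k+1)q^k$. The first claim follows since $H$ has an orthonormal eigenbasis. If $h=L$, then $\lambda=-q$, which gives the second.
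\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hbdet}]
The case $t=0$ is trivial. For $t\ge1$, the sum in~\eqref{eq:hbunrolled} vanishes, and Lemma~\ref{lem:hb} gives
\[
\|P_t-\mu P_{t-1}\|\le(t+1)q^t+tq^{t+1}=\big(1+(1+q)t\big)q^t .
\]
If $H\Delta_0=L\Delta_0$, the same lemma gives $\Delta_t=\big(1+(1+q)t\big)(-q)^t\Delta_0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hbstoch}]
By~\eqref{eq:hbunrolled}, $\E\Delta_t=(P_t-\mu P_{t-1})\Delta_0$, which we have just bounded. For the variance, take
\[
a_k=\Big(k+\frac1{1-q}\Big)q^k .
\]
Then $a_k\ge\|P_k\|$ by Lemma~\ref{lem:hb}, and $a_k-a_{k+1}=(1-q)(k+1)q^k\ge0$. Moreover,
\[
\alpha\sum_{k\ge0}a_k=\frac{(1+q)^2}{L}\cdot\frac{1+q}{(1-q)^2}=\frac{(1+q)\kappa}{L}\le\frac{2\kappa}{L}.
\]
Applying Lemma~\ref{lem} to the sum in~\eqref{eq:hbunrolled} yields $\Var[\theta_t]\le2\sigma^2(2\kappa/L)^2/t$.
\end{proof}

\section{Proof of Proposition~\ref{prop:tight}}
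\label{app:tight}

\begin{proof}
Let $w$ be a unit eigenvector of $H$ with eigenvalue $h$, and put $r=1-\alpha h\in[0,1)$ and $c=w^\top Cw$. The covariance of $\langle w,\be_s\rangle$ and $\langle w,\be_u\rangle$ is $c/\max(s,u)$, so~\eqref{eq:unrolled} gives
\[
\Var[\langle w,\theta_t\rangle]=\alpha^2c\sum_{s,u=1}^t\frac{r^{t-s}r^{t-u}}{\max(s,u)}
\ge\frac{\alpha^2c}{t}\Big(\sum_{k=0}^{t-1}r^k\Big)^2=\frac{c\,(1-r^t)^2}{h^2\,t}.
\]
Lemma~\ref{lem}, applied in dimension one to the noise $\langle w,\epsilon_i\rangle$ with $\sigma^2=c$ and $P_k=a_k=r^k$, bounds the same variance from above by twice the right-hand side. Summing over an orthonormal eigenbasis of $H$ proves both inequalities.
\end{proof}

\end{document}
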